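# Large diffusion limit in the optimal control of a population dynamics model with hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vegetation–prey–predator control system in which the vegetation diffuses, with coefficient $\kappa$, between two thresholds depending on the other species. We ask how much hysteresis is left as $\kappa\to\infty$. For bounded Lipschitz kinetics and sufficiently regular thresholds and initial data, the memory of the vegetation reduces to one number, which obeys a scalar stop operator with nonlocal thresholds. Whenever no constant fits between the original thresholds, this memory is erased and the control drops out of the limit system. Outside an initial layer, the states converge uniformly in space, time and the bounded control. For prepared initial data the rate is $\kappa^{-1}$, $\kappa^{-1}\log\kappa$ and $\kappa^{-2/N}$ in dimensions $N=1$, $N=2$ and $N\ge3$. Unprepared data cost one more logarithm if $N\le2$. For Lipschitz, possibly nonconvex, costs and bounded state-dependent control constraints, the optimal values converge at the same rates. All these rates are sharp. Unlike the problems with finite $\kappa$, the limit problem always has an optimal solution without relaxation.

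**Keywords:** optimal control; hysteresis; large diffusion; double obstacle problem; nonconvex control constraints.

**Mathematics Subject Classification:** 49J20, 49J45, 47J40, 35B25, 35K86.

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a smooth bounded domain, $T>0$, and $Q(T):=[0,T]\times\Omega$. We study, for large $\kappa$, the problem
$$J(\sigma,v,w,u):=\int_0^T\!\!\int_\Omega q(t,x,\sigma,v,w,u)\,dx\,dt\to\inf \tag{$P_\kappa$}$$
for the state system
$$\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma+\partial I_{[f_*(v,w),f^*(v,w)]}(\sigma)\ni F(\sigma,v,w)\,u\quad\text{in }Q(T),\tag{1.1}$$
$$v_t-\Delta v=h(\sigma,v,w),\qquad w_t-\Delta w=g(\sigma,v,w)\quad\text{in }Q(T),\tag{1.2}$$
$$(\sigma,v,w)(0)=(\sigma_0,v_0,w_0),\qquad \partial_n\sigma=\partial_nv=\partial_nw=0\ \text{ on }\partial\Omega,\tag{1.3}$$
with the control constraint
$$u\in U(t,x,\sigma,v,w)\quad\text{in }Q(T).\tag{1.4}$$
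The unknowns $\sigma,v,w$ are the densities of vegetation, prey and predator, and $\partial I_{[a,b]}$ is the subdifferential of the indicator function of $[a,b]$. Neither the sets $U$ nor the functions $u\mapsto q$ need be convex.

The uncontrolled model is due to Aiki and Minchev [1], and inclusions like (1.1) also occur in phase transitions [5]. Timoshin and Aiki proved solvability of the control system [19], and relaxation for a variant with $\kappa=0$ [20]. Our starting point is the paper of Timoshin and Chen [21]. For fixed $\kappa$, they obtain nearly optimal solutions of $(P_\kappa)$ by approximating an optimal solution of the convexified problem.

For $\kappa=0$, inclusion (1.1) describes a generalized stop operator [22] at each point of $\Omega$, so its memory is a function of $x$. Diffusion destroys rate independence and wears this memory away. It is therefore natural to ask: *what remains of the hysteresis, and of the control problem, when diffusion dominates?* For (1.1) alone, with prescribed $v,w$ and $u=0$, a change of time scale turns this into the question of slowly varying inputs.

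One might expect $\sigma$ to become constant in space, but there need not be a constant between the thresholds. We show that the limit of (1.1) is
$$\sigma(t)\ \text{ minimizes }\int_\Omega|\nabla z|^2dx\ \text{ subject to }\ f_*(v(t),w(t))\le z\le f^*(v(t),w(t)),\tag{1.5}$$
$$\langle\sigma\rangle'+\rho=\big\langle(\lambda(v))_t+F(\sigma,v,w)u\big\rangle,\qquad \rho\in\partial I_{[s_*(t),s^*(t)]}(\langle\sigma\rangle).\tag{1.6}$$
Here $\langle\cdot\rangle$ is the mean over $\Omega$, and $[s_*(t),s^*(t)]$ is the set of means of the minimizers in (1.5). There are two regimes.

* While $\max_xf_*\le\min_xf^*$, the vegetation is constant in space and follows one scalar stop between these two numbers.
* While $\max_xf_*>\min_xf^*$, the minimizer is unique and nonconstant. It is determined by the current $v$ and $w$, and the control does not act.

Under the hypotheses of Section 2 we find the sharp rate at which states and optimal values approach this limit. The upper bounds allow the thresholds to touch, their extrema to be degenerate, and the regime to change infinitely often. The rate depends on $N$ because the reaction $\rho$ may have to pass through a small neighbourhood of a single extremum point. For $N\ge2$, prepared data and a nondegenerate interior minimum of the upper threshold, we compute the leading coefficient. We also show that relaxation is exact in the limit: a convexified trajectory and its cost are reproduced, not just approximated, by a control satisfying (1.4).

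Section 2 contains the hypotheses and the main results. In Section 3 we reduce (1.1) to a scalar ordinary differential equation and estimate the solution operator uniformly in $\kappa$. The main results are proved in Section 4.

We close with the nearest earlier work. Large diffusion, or shadow, limits are classical for reaction–diffusion systems [9]. Error estimates are given in [12], and control questions are treated in [10, 14]. There the fast component has no obstacles and becomes constant in space. Concentration at extremum points is known in a different obstacle problem, the small mass limit of a cell polarization model [8, 17]. Our blow-up argument for Theorem 2.3 is akin to that of [8]. Generalized play operators are obtained from fast–slow ordinary differential equations in [13]. We have not found the limit (1.5), (1.6), or its rates, in the literature, even without control.

## 2 Notation, hypotheses on the data, and main results

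Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$. We write $\|\cdot\|$ for the norm of $L^\infty(\Omega)$ and $\|\cdot\|_t$ for that of $L^\infty((0,t)\times\Omega)$. The operator $\Delta$ always carries the Neumann condition and has domain $D(\Delta)\subset H^2(\Omega)$. Put
$$\mathcal D:=\{z\in D(\Delta);\ \Delta z\in L^\infty(\Omega)\}\subset C^{1,1/2}(\overline\Omega),\qquad W:=W^{1,2}(0,T;H)\cap L^2(0,T;D(\Delta)).$$
Positive constants $C,c$ do not depend on $\kappa$.

Let $P_\tau=e^{\tau\Delta}$. Its kernel satisfies the Gaussian bounds [6]
$$|\partial_\tau^j\nabla_x^ip_\tau(x,x')|\le C\tau^{-(N+i+2j)/2}e^{-c|x-x'|^2/\tau},\qquad i+2j\le2,\quad \tau\le1.$$
With $P_\tau1=1$ and the spectral gap, they give for all $\tau>0$
$$\|P_\tau z\|\le C(1+\tau^{-N/2})\langle|z|\rangle,\qquad\|P_\tau z-\langle z\rangle\|\le Ce^{-c\tau}\|z\|,\tag{2.1}$$
$$\|\nabla P_\tau z\|\le C\min\{\|\nabla z\|,\ \tau^{-1/2}e^{-c\tau}\|z\|\},\qquad\|\Delta P_\tau z\|\le C\tau^{-1/2}e^{-c\tau}\|\nabla z\|.\tag{2.2}$$
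In particular, $\|\nabla z\|\le C\|\Delta z\|$ on $\mathcal D$.

A *band* is a pair $a\le b$ in $\mathcal D$. It is an *$L$-band* if $\|a\|,\|b\|,\|\Delta a\|,\|\Delta b\|\le L$. Its *equilibria* are the minimizers of $|\nabla z|_H$ on $\{z\in V;\ a\le z\le b\}$.

**Lemma 2.1.** *If $\max a\le\min b$, the equilibria are the constants in $[\max a,\min b]$. Otherwise there is exactly one equilibrium, and it is not constant.*

*Proof.* Existence and the first assertion are clear. By strict convexity, two equilibria have the same gradient. If they differ by a nonzero constant, their midpoint keeps a positive distance from $a$ and $b$. It is then an unconstrained minimizer, hence a constant. This is impossible if $\max a>\min b$. ∎

Thus an equilibrium is determined by its mean, and the means fill a compact interval $[s_*,s^*]$, possibly a point.

**Hypotheses (H).**

* **(H1)** $\lambda\in C^2(\mathbb R)$, and $\lambda',\lambda''$ are bounded.
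* **(H2)** $f_*,f^*\in C^2(\mathbb R^2)\cap W^{2,\infty}(\mathbb R^2)$ and $0\le f_*\le f^*\le1$.
* **(H3)** $F,h,g$ are bounded and Lipschitz on $\mathbb R^3$.
* **(H4)** $v_0,w_0\in\mathcal D$, $\sigma_0\in W^{1,\infty}(\Omega)$, and $f_*(v_0,w_0)\le\sigma_0\le f^*(v_0,w_0)$.

We abbreviate $y=(\sigma,v,w)$.

**Hypotheses (U).** The sets $U(t,x,y)\subset[-M,M]$ are nonempty and compact. They are measurable in $(t,x)$ and $k$-Lipschitz in $y$ for the Hausdorff metric, with a constant $k$.

**Hypotheses (q).** The function $q$ is measurable in $(t,x)$ and Lipschitz in $(y,u)$ on bounded sets, uniformly in $(t,x)$. Moreover, $q(\cdot,\cdot,0,0)\in L^1(Q(T))$.

Compared with [21], we allow any dimension, but require more regular initial data and bounded Lipschitz moduli. We also assume (H3) outright, whereas [21] arrives at it by truncation. The energy estimates of [21] are derived for small $\kappa$, so we prove well-posedness anew.

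The data are called *prepared* if $\sigma_0$ is an equilibrium of the initial band. In general, let $S$ solve
$$S'-\Delta S+\partial I_{[f_*(v_0,w_0),f^*(v_0,w_0)]}(S)\ni0,\qquad S(0)=\sigma_0.$$
By Lemma 3.4 below, $S(\tau)$ converges uniformly, as $\tau\to\infty$, to an equilibrium $\bar\sigma_0$. For prepared data, $\bar\sigma_0=\sigma_0$.

**Definition 2.1.** Let $u\in\mathcal S_M:=\{u\in L^\infty(Q(T));\ |u|\le M\}$. For $\kappa<\infty$, a *state* is a triple $y\in W^3$ satisfying (1.1)–(1.3). For $\kappa=\infty$, it is a continuous triple $y$ on $\overline{Q(T)}$, with bounded spatial gradient, such that:

1. $v,w\in W$ satisfy (1.2), and $y(0)=(\bar\sigma_0,v_0,w_0)$;
2. (1.5) holds for every $t$;
3. $\langle\sigma\rangle$ is absolutely continuous and satisfies (1.6) a.e.

For $\kappa\le\infty$, $\mathcal R_\kappa$ is the set of state–control pairs $(y,u)$ satisfying (1.4). Problem $(P_\kappa)$ is to minimize $J$ over $\mathcal R_\kappa$.

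For $3\le\kappa<\infty$ define the following rates.

| | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| $\varepsilon_\kappa$ | $\kappa^{-1}$ | $\kappa^{-1}\log\kappa$ | $\kappa^{-2/N}$ |
| $\tilde\varepsilon_\kappa$ | $\kappa^{-1}\log\kappa$ | $\kappa^{-1}\log^2\kappa$ | $\kappa^{-2/N}$ |

For prepared data put $\delta_\kappa:=\varepsilon_\kappa$ and $t_\kappa:=0$. Otherwise put $\delta_\kappa:=\tilde\varepsilon_\kappa$ and $t_\kappa:=\min\{C_0\tilde\varepsilon_\kappa,T\}$, with $C_0$ from Lemma 3.4.

**Theorem 2.1.** *Assume (H). For every $u\in\mathcal S_M$ and $\kappa\in[3,\infty]$ there is a unique state $y_\kappa$. For $\kappa<\infty$, with $C$ independent of $u$,*
$$\sup_{t_\kappa\le t\le T}\|\sigma_\kappa(t)-\sigma_\infty(t)\|+\|v_\kappa-v_\infty\|_T+\|w_\kappa-w_\infty\|_T\le C\delta_\kappa .$$

As in [21], $q_U^{**}$ denotes the bipolar, in $u$, of the function equal to $q$ on $U$ and to $+\infty$ elsewhere.

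**Theorem 2.2.** *Assume (H), (U) and (q).*

*(i) Problem $(P_\infty)$ has an optimal solution. Moreover, let $y$ be the limit state of a control $u_*$ with $u_*\in\operatorname{co}U(t,x,y)$ a.e. Then there is $u$ with $(y,u)\in\mathcal R_\infty$ and*
$$\int_\Omega q(t,x,y,u)\,dx=\int_\Omega q_U^{**}(t,x,y,u_*)\,dx\quad\text{for a.e. }t.$$

*(ii) Let $3\le\kappa<\infty$. For every $(y,u)$ in one of the sets $\mathcal R_\kappa$, $\mathcal R_\infty$ there is $(\hat y,\hat u)$ in the other with $|y-\hat y|+|u-\hat u|\le C\delta_\kappa$ a.e. on $(t_\kappa,T)\times\Omega$. Furthermore,*
$$|\inf(P_\kappa)-\min(P_\infty)|\le C\delta_\kappa .\tag{2.3}$$

In particular, if $U$ does not depend on the state, one optimal control of $(P_\infty)$ is $C\delta_\kappa$-optimal for every $(P_\kappa)$.

Existence can fail for every finite $\kappa$. Take $\lambda=h=g=f_*=0$, $F=f^*=1$, $\sigma_0=\frac12$, $U=\{-1,1\}$ and $q=|\sigma-\frac12|$. Fast switching shows that the infimum is zero, while zero cost would force $u=0$.

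For $N\ge2$ let $\mathcal N$ be the fundamental solution of $-\Delta$ in $\mathbb R^N$. For $N\ge3$ and a positive definite matrix $A$, let $\xi_A$ be the equilibrium density in the field $\frac12Ax\cdot x$ (see [18, Chapter 2]). This is the unique bounded, compactly supported probability density such that $\mathcal N*\xi_A+\frac12Ax\cdot x$ equals its minimum a.e. on $\{\xi_A>0\}$. Put $\mathfrak c(A):=(\mathcal N*\xi_A)(0)$. For instance, $\mathfrak c(\alpha I)=\frac32\alpha^{1/3}(4\pi)^{-2/3}$ if $N=3$.

**Theorem 2.3.** *Assume (H), let $N\ge2$, let the data be prepared, and fix $u\in\mathcal S_M$. Let $(a,b)=(f_*,f^*)(v_\infty,w_\infty)$, and let $\rho$ be the reaction in (1.6). Consider the times $t$ at which $\max a(t)<\min b(t)$, $\rho(t)>0$, and $b(t)$ has a unique minimum point in $\overline\Omega$, which is interior and has positive definite Hessian $A$. For almost every such $t$,*
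$$\min\sigma_\kappa(t)=\min f^*(v_\kappa(t),w_\kappa(t))+O(\kappa^{-1}),$$
$$\lim_{\kappa\to\infty}\frac{\langle\sigma_\kappa(t)\rangle-\min\sigma_\kappa(t)}{\varepsilon_\kappa}=\Lambda(\rho(t)),\qquad\Lambda(\vartheta):=\begin{cases}|\Omega|\vartheta/(4\pi),&N=2,\\ \mathfrak c(A)\,(|\Omega|\vartheta)^{2/N},&N\ge3.\end{cases}$$

Since $\sigma_\infty(t)$ is constant at such times, the error there has exactly the order $\varepsilon_\kappa$.

**Theorem 2.4.** *For every $\Omega$ there are $T>0$ and prepared data satisfying (H), (U), (q) for which the left-hand side of (2.3) is at least $c\,\varepsilon_\kappa$ for all large $\kappa$. If the data need not be prepared, the same holds with $c\,\tilde\varepsilon_\kappa$. The rates in Theorem 2.1 cannot be improved either.*

## 3 Properties of the solution operator for large diffusion

We first prescribe the thresholds and the source, and study
$$-\Delta z+\xi=\eta,\qquad\xi\in\partial I_{[a,b]}(z),\qquad\eta\in\mathbb R,\tag{3.1}$$
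$$\sigma'-\kappa\Delta\sigma+\xi=\varphi,\qquad\xi\in\partial I_{[a(t),b(t)]}(\sigma),\qquad\kappa\ge1.\tag{3.2}$$
We call $(a,b,\varphi)$ *$L$-data* if $(a(t),b(t))$ is an $L$-band for each $t$, the functions $a,b$ are $L$-Lipschitz in $t$ for the norm $\|\cdot\|$, and $|\varphi|\le L$. Until the end of Lemma 3.4, constants depend only on $\Omega$ and $L$ unless indicated. In particular, they do not depend on $T$.

We recall the classical Lewy–Stampacchia bounds (cf. [3]). For an $L$-band, the solutions of (3.1) are the minimizers of $\frac12\langle|\nabla z|^2\rangle-\eta\langle z\rangle$ in the band, and
$$z\in\mathcal D,\qquad\|\Delta z\|\le\max\{L,|\eta|\}.\tag{3.3}$$
For $L$-data and a Lipschitz initial value in the band, (3.2) has a unique solution $\sigma\in W$. It is continuous, and
$$|\sigma'-\kappa\Delta\sigma|\le2\kappa L,\qquad\|\nabla\sigma(t)\|\le C(\Omega)\,(\|\nabla\sigma(0)\|+L).\tag{3.4}$$

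Indeed, replace $\xi$ in (3.2) by $\mu^{-1}[(\sigma-b)^+-(a-\sigma)^+]$. Then $b+\mu(2+\kappa)L$ is a supersolution and $a-\mu(2+\kappa)L$ is a subsolution. The penalty term is therefore bounded, and one can let $\mu\to0$. In the limit, $\sigma'-\kappa\Delta\sigma$ agrees a.e. with one of $\varphi$, $a'-\kappa\Delta a$, $b'-\kappa\Delta b$. The gradient bound follows from Duhamel's formula and (2.2). For (3.3), argue in the same way with the operator $1-\Delta$ and the right-hand side $\eta+z$.

Data independent of $x$ give the scalar stop operator, so the next lemma covers it too. The choice of test function is familiar from [11, 20].

**Lemma 3.1.** *Let $\sigma_i\in W$ solve (3.2) with bounded thresholds $a_i,b_i$ and sources $\varphi_i\in L^2(Q(T))$, $i=1,2$. Let $\zeta'-\kappa\Delta\zeta=\varphi_1-\varphi_2$, $\zeta(0)=0$. Then*
$$\|\sigma_1-\sigma_2\|_t\le\max\{\|\sigma_1(0)-\sigma_2(0)\|,\|a_1-a_2\|_t,\|b_1-b_2\|_t\}+2\|\zeta\|_t .$$
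*For fixed thresholds, the solution $\sigma$ is nondecreasing in $\varphi$ and $\sigma(0)$. Also, $Y\le\sigma$ whenever $Y\le b$, $Y(0)\le\sigma(0)$ and $Y'-\kappa\Delta Y\le\varphi$ weakly.*

*Proof.* Let $d$ be the above maximum, and put $D:=(\sigma_1-\sigma_2-\zeta-d-\|\zeta\|_t)^+$ on $(0,t)$. Where $D>0$ we have $\sigma_1-\sigma_2>d$. Hence $\sigma_1>a_1$ and $\sigma_2<b_2$ there, so $\xi_1\ge0\ge\xi_2$. Testing the equation for $\sigma_1-\sigma_2-\zeta$ with $D$ gives $D=0$. Exchanging the indices proves the estimate. The other claims follow in the same way with the test functions $(\sigma_1-\sigma_2)^+$ and $(Y-\sigma)^+$. ∎

For a band and $m\in\mathbb R$, let $Z(m)$ be the unique minimizer in the band of
$$\langle|\nabla z|^2\rangle+(m-\langle z\rangle)^2,$$
and put $\eta(m):=m-\langle Z(m)\rangle$. Comparing variational inequalities, we see that $Z(m)$ solves (3.1) with $\eta=\eta(m)$. Conversely, any solution $z$ of (3.1) equals $Z(\langle z\rangle+\eta)$. Thus $\eta(m)=0$ exactly for $m\in[s_*,s^*]$, and $Z(m)$ is then the equilibrium with mean $m$.

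**Lemma 3.2.** *The functions $Z$ and $\eta$ are nondecreasing in $m$. For $\theta\ne0$ there is a unique $m_\theta$ with $\eta(m_\theta)=\theta$. For two bands at distance $d:=\max\{\|a_1-a_2\|,\|b_1-b_2\|\}$,*
$$\|Z_1(m_1)-Z_2(m_2)\|+|\eta_1(m_1)-\eta_2(m_2)|\le C(\Omega)(|m_1-m_2|+d),\tag{3.5}$$
*and each of the numbers $m_\theta,s_*,s^*$ differs by at most $d$ between the two bands.*

*Proof.* Write $z_i=Z_i(m_i)$, $\eta_i=\eta_i(m_i)$ and $D:=(z_1-z_2-d)^+$. As before, $\xi_1\ge0\ge\xi_2$ on $\{D>0\}$. Kato's inequality gives
$$-\Delta D\le(\eta_1-\eta_2-\xi_1+\xi_2)\chi_{\{D>0\}}\quad\text{in }V'.\tag{3.6}$$
This has two consequences.

(a) If $\eta_1\ge\eta_2$, then $D\le P_1D+\eta_1-\eta_2\le C\langle D\rangle+\eta_1-\eta_2$.

(b) If $\eta_1\le\eta_2$, then either $z_1\le z_2+d$, or $\eta_1=\eta_2=0$ and $z_i\equiv m_i$. Indeed, testing (3.6) with $D$ shows that $D$ is constant. If this constant is positive, (3.6) forces $\xi_1=\xi_2=0$. Then (3.1) implies that $\eta_i=0$ and that $z_i$ is constant.

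To prove (3.5), number the solutions so that $\eta_1\ge\eta_2$, and apply (b) with the indices exchanged. The second alternative is trivial. In the first, $z_1-z_2+d\ge D\ge0$ and
$$\langle z_1-z_2+d\rangle+(\eta_1-\eta_2)=m_1-m_2+d .$$
Both terms on the left are nonnegative, so (a) yields (3.5). For $d=0$ the same alternatives show that $z_i$, $\eta_i$ and $m_i$ are ordered in the same way, which proves monotonicity.

Since $\eta$ is continuous and $\eta(m)-m$ is bounded, $m_\theta$ exists. If $\eta_1=\eta_2=\theta\neq0$, then (b) gives $\|z_1-z_2\|\le d$, and hence $|m_1-m_2|\le d$. This proves uniqueness and the bound for $m_\theta$. Finally, $s^*=\lim_{\theta\downarrow0}m_\theta$ and $s_*=\lim_{\theta\uparrow0}m_\theta$. ∎

The dimension enters through a Poincaré inequality of capacitary type (cf. [15]). For $r>0$ let
$$\Psi(r):=r\ \ (N=1),\qquad\Psi(r):=\frac r{\log(e+1/r)}\ \ (N=2),\qquad\Psi(r):=r^{N/2}\ \ (N\ge3),$$
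and let $\Psi(0):=0$.

**Lemma 3.3.** *For an $L$-band, let $z_*:=Z(s_*)$ and $z^*:=Z(s^*)$. If $D\in V$ satisfies $0\le D\le b-z^*$ or $0\le D\le z_*-a$, then*
$$|\nabla D|_H^2\ge c\,|D|_H\,\Psi(|D|_H).\tag{3.7}$$
*Consequently, for $\vartheta>0$ and $\kappa\ge3$,*
$$s_*-C(\vartheta)\varepsilon_\kappa\le m_{-\vartheta/\kappa}\le m_{\vartheta/\kappa}\le s^*+C(\vartheta)\varepsilon_\kappa .\tag{3.8}$$

*Proof.* By symmetry we treat the upper threshold. The function $b-z^*$ vanishes at some $x_0\in\overline\Omega$, since otherwise a positive constant could be added to $z^*$. By (3.3), $\|\Delta(b-z^*)\|\le2L$, so
$$(P_rD)(x_0)\le\big(P_r(b-z^*)\big)(x_0)\le2Lr .$$
Let $e_j$, $j\geq 1$, be the nonconstant orthonormal eigenfunctions of $-\Delta$, with eigenvalues $\mu_j$. For $0<r\le1$, the Cauchy–Schwarz inequality and (2.1) give
$$\begin{aligned}|(P_rD)(x_0)-\langle D\rangle|^2&\le|\nabla D|_H^2\sum_j\mu_j^{-1}e^{-2r\mu_j}e_j(x_0)^2\\&=|\nabla D|_H^2\int_{2r}^\infty\big(p_\tau(x_0,x_0)-|\Omega|^{-1}\big)d\tau\le C|\nabla D|_H^2\,\frac r{\Psi(r)} .\end{aligned}$$
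Since $r/\Psi(r)\ge1$, the usual Poincaré inequality now yields
$$|D|_H\le Cr+C\big(r/\Psi(r)\big)^{1/2}|\nabla D|_H .$$
As $|D|_H\le C$, we may take $r=c_1|D|_H$ with a small fixed $c_1$. This proves (3.7).

Next take $D:=Z(m_\theta)-z^*\ge0$ with $\theta=\vartheta/\kappa$. Testing (3.6) with $D$ gives $|\nabla D|_H^2\le C\theta|D|_H$. Hence $\Psi(|D|_H)\le C\theta$, and so $|D|_H\le C(\vartheta)\varepsilon_\kappa$. It remains to note that $m_\theta-s^*=\langle D\rangle+\theta$. ∎

For $L$-data we write $Z(t,m)$, $\eta(t,m)$, and so on. By Lemma 3.2, $m_\theta,s_*,s^*$ are $L$-Lipschitz in $t$. The *limit evolution* from an equilibrium $z_0$ is $\sigma_\infty(t):=Z(t,s(t))$, where
$$s'+\rho=\langle\varphi\rangle,\qquad\rho\in\partial I_{[s_*(t),s^*(t)]}(s),\qquad s(0)=\langle z_0\rangle .$$
Since $|s'|\le L$, it is Lipschitz in $t$ for the norm $\|\cdot\|$.

The next theorem is the central step. In every dimension, one scalar equation reproduces (3.2) up to an error $O(1/\kappa)$.

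**Theorem 3.1.** *Let $\sigma$ solve (3.2) with $L$-data and $\kappa\ge3$, and let $\sigma(0)$ be an equilibrium. Let $\sigma_\infty$ be the limit evolution from $\sigma(0)$, and let $m$ solve*
$$m'+\kappa\,\eta(t,m)=\langle\varphi\rangle,\qquad m(0)=\langle\sigma(0)\rangle.\tag{3.9}$$
*Then, for all $t$,*
$$|\eta(t,m(t))|+\|\sigma(t)-Z(t,m(t))\|\le C/\kappa,\tag{3.10}$$
$$\|\sigma(t)-\sigma_\infty(t)\|\le C\varepsilon_\kappa.\tag{3.11}$$

*Proof.* By (3.5), equation (3.9) is uniquely solvable. Let $\theta=2L/\kappa$. Where $m>m_\theta$ we have $m'\le-L\le m_\theta'$. Hence $m\le m_\theta$, and likewise $m\ge m_{-\theta}$. Thus $|\eta(t,m(t))|\le2L/\kappa$ and $|m'|\le3L$.

Put $Y(t):=Z(t,m(t))$. By (3.3) and (3.5), $Y\in W$ and $|Y'|\le C$. Moreover, $Y(0)=\sigma(0)$, and $Y$ solves (3.2) with the source
$$\tilde\varphi:=Y'+\kappa\eta(t,m),\qquad|\tilde\varphi|\le C .$$
From $\langle Y\rangle=m-\eta$ and (3.9) we get
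$$\int_0^t\langle\tilde\varphi-\varphi\rangle\,d\tau=-\eta(t,m(t)).$$
Therefore, by (2.1),
$$\Big\|\int_0^tP_{\kappa(t-\tau)}(\tilde\varphi-\varphi)\,d\tau\Big\|\le\frac{2L}\kappa+C\int_0^te^{-c\kappa(t-\tau)}d\tau\le\frac C\kappa .$$
Lemma 3.1 gives (3.10).

By (3.8), $s_*-\delta\le m\le s^*+\delta$ with $\delta=C\varepsilon_\kappa$. Where $m>s+\delta$ we have $m>s_*$ and $s<s^*$. So $\eta\ge0\ge\rho$ there, and $(m-s)'=\rho-\kappa\eta\le0$. Together with the symmetric argument, this gives $|m-s|\le\delta$. Now (3.11) follows from (3.5) and (3.10). ∎

**Lemma 3.4.** *Let $\sigma$ solve (3.2) with $L$-data, $\kappa\ge3$, and a Lipschitz initial value $\sigma_0$. Let $S$ solve*
$$S'-\Delta S+\partial I_{[a(0),b(0)]}(S)\ni0,\qquad S(0)=\sigma_0.$$
*Then $S(\tau)$ converges uniformly to an equilibrium $\bar\sigma_0$. There is $C_0$ such that the limit evolution $\sigma_\infty$ from $\bar\sigma_0$ satisfies*
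$$\|\sigma(t)-\sigma_\infty(t)\|\le C\tilde\varepsilon_\kappa\quad\text{for }t\ge C_0\tilde\varepsilon_\kappa.\tag{3.12}$$

*Proof.* Let $z_*,z^*$ belong to the initial band, and put $D:=(S-z^*)^+$. As in (3.6), $D'-\Delta D\le0$. By (3.7), $r:=|D|_H$ satisfies $r'\le-c\Psi(r)$. So $r$ falls below $\varepsilon_\kappa$ within a time
$$C\int_{\varepsilon_\kappa}^{C}\frac{dr}{\Psi(r)}\le C\kappa\tilde\varepsilon_\kappa .$$
Also $\|D(\tau+1)\|\le\|P_1D(\tau)\|\le Cr(\tau)$. The same applies to $(z_*-S)^+$. Hence, at some $\tau_1\le C\kappa\tilde\varepsilon_\kappa$, the function $S(\tau_1)$ is uniformly within $C\varepsilon_\kappa$ of its truncation $S_1$ to $[z_*,z^*]$.

If the equilibrium is unique, $S_1$ is this equilibrium. Otherwise $z_*,z^*$ are constants, and the solution starting from $S_1$ is $P_\tau S_1$. It is within $1/\kappa$ of the equilibrium $\langle S_1\rangle$ for $\tau\ge C\log\kappa$, and $\log\kappa\le C\kappa\tilde\varepsilon_\kappa$.

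In both cases, Lemma 3.1 shows that for $\tau\ge C_0\kappa\tilde\varepsilon_\kappa$ the function $S(\tau)$ stays within $C\varepsilon_\kappa$ of a single equilibrium. Here $\kappa$ is arbitrary, and the set of equilibria is closed. Thus $S(\tau)$ converges to an equilibrium $\bar\sigma_0$, and $\|S(\tau)-\bar\sigma_0\|\le C\varepsilon_\kappa$ for these $\tau$.

Let $t_1=C_0\tilde\varepsilon_\kappa$. By Lemma 3.1, $\|\sigma(t_1)-S(\kappa t_1)\|\le3Lt_1$. Since $\sigma_\infty$ is Lipschitz, it follows that $\|\sigma(t_1)-\sigma_\infty(t_1)\|\le C\tilde\varepsilon_\kappa$. Restart (3.2) at time $t_1$ from the equilibrium $\sigma_\infty(t_1)$. Theorem 3.1 and Lemma 3.1 give (3.12). ∎

We return to the coupled system and assume (H). Let $u\in\mathcal S_M$, and let $y$ be continuous with bounded spatial gradient. Define $\Phi_\kappa(y,u)=(\tilde\sigma,\tilde v,\tilde w)$ as follows. First set
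$$\tilde v(t)=P_tv_0+\int_0^tP_{t-\tau}h(y)\,d\tau,\qquad\tilde w(t)=P_tw_0+\int_0^tP_{t-\tau}g(y)\,d\tau,$$
$$a=f_*(\tilde v,\tilde w),\qquad b=f^*(\tilde v,\tilde w),\qquad\varphi=(\lambda(\tilde v))'+F(y)u.\tag{3.13}$$
For $\kappa<\infty$, let $\tilde\sigma$ solve (3.2) from $\sigma_0$. For $\kappa=\infty$, let it be the limit evolution from $\bar\sigma_0$. Fixed points of $\Phi_\kappa(\cdot,u)$ are states. For $\nu\ge1$ put
$$[z]_{t_0}:=\operatorname*{ess\,sup}_{t_0\le t\le T}e^{-\nu t}\|z(t)\|.$$

**Theorem 3.2.** *There are $L>0$ and a nonempty closed set $X\subset C(\overline{Q(T)})^3$, with uniformly bounded values and spatial gradients, such that the following holds for all $\kappa\in[3,\infty]$ and $u\in\mathcal S_M$. For $y\in X$, the functions (3.13) are $L$-data and $\Phi_\kappa(y,u)\in X$. On $X\times\mathcal S_M$,*
$$[\Phi_\kappa(y_1,u_1)-\Phi_\kappa(y_2,u_2)]_0\le Ct_0+C\nu^{-1/2}\big([y_1-y_2]_{t_0}+[u_1-u_2]_{t_0}\big),\tag{3.14}$$
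*with $C$ independent of $\kappa,\nu,t_0$. Each control has exactly one state, and this state belongs to $X$.*

*Proof.* By (H3) and (2.2), the functions $\tilde v,\tilde w$ and their gradients are bounded independently of $y$. Also $0\le\tilde\sigma\le1$. So $\|\Phi_\kappa(y,u)\|_T\le R_0$ for a fixed $R_0$. Let
$$X:=\{y;\ \|y\|_T\le R_0,\ \|\nabla y(t)\|\le Re^{\gamma t}\text{ for all }t\}.$$
For $y\in X$, (2.2) gives
$$\|\Delta\tilde v(t)\|\le\|\Delta v_0\|+C\int_0^t(t-\tau)^{-1/2}Re^{\gamma\tau}d\tau\le C(1+R\gamma^{-1/2}e^{\gamma t}).$$
The same bound holds for $\tilde v'$, $\Delta\tilde w$ and $\tilde w'$. Thus (3.13) are $L$-data on $[0,t]$, with $L$ of this size. By (3.4), or by (3.3) if $\kappa=\infty$,
$$\|\nabla\Phi_\kappa(y,u)(t)\|\le C_1(1+R\gamma^{-1/2}e^{\gamma t}),$$
where $C_1$ is independent of $R,\gamma,\kappa$. The choice $R=2C_1$, $\gamma=4C_1^2$ makes $X$ invariant.

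To prove (3.14), put
$$\omega(t):=t_0+\nu^{-1/2}e^{\nu t}\big([y_1-y_2]_{t_0}+[u_1-u_2]_{t_0}\big).$$
In Duhamel's formula for $\tilde v_1-\tilde v_2$, use $\|\nabla P_rz\|\le C\|\nabla z\|$ for $\tau<t_0$, and $\|\nabla P_rz\|\le Cr^{-1/2}\|z\|$ for $\tau>t_0$. This gives
$$\|\tilde v_1-\tilde v_2\|_t+\|\nabla(\tilde v_1-\tilde v_2)\|_t\le C\omega(t).$$
The same holds for $\tilde w_1-\tilde w_2$ and, by (H1), for $\ell:=\lambda(\tilde v_1)-\lambda(\tilde v_2)$. The function $\zeta$ of Lemma 3.1 is
$$\zeta(t)=\ell(t)+\kappa\int_0^t\Delta P_{\kappa(t-\tau)}\ell\,d\tau+\int_0^tP_{\kappa(t-\tau)}\big(F(y_1)u_1-F(y_2)u_2\big)d\tau .$$
By (2.2), the middle term is bounded by $C\|\nabla\ell\|_t$ uniformly in $\kappa$. Hence $\|\zeta\|_t\le C\omega(t)$, and Lemma 3.1 gives (3.14) for $\kappa<\infty$. For $\kappa=\infty$, apply its scalar version with
$$\zeta=\langle\ell\rangle+\int_0^t\langle F(y_1)u_1-F(y_2)u_2\rangle\,d\tau,$$
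together with Lemma 3.2.

With $t_0=0$ and large $\nu$, the map $\Phi_\kappa(\cdot,u)$ is a contraction on $X$. When $t_0=0$, the derivation of (3.14) does not use the bounds defining $X$. It therefore applies to any two states in the sense of Definition 2.1, which proves uniqueness. ∎

## 4 Proofs of the main results

### Proof of Theorems 2.1 and 2.2(ii)

We use Filippov's iteration [7]. Fix $\nu$ so large that $C\nu^{-1/2}(1+k)\le\frac12$ in (3.14). Let $\kappa'\in[3,\infty]$, $y_0\in X$, and let $u_0$ be a measurable selection of $U(t,x,y_0)$. Define $y_{n+1}:=\Phi_{\kappa'}(y_n,u_n)$. Let $u_{n+1}(t,x)$ be the smallest of the points of $U(t,x,y_{n+1})$ nearest to $u_n(t,x)$. Then $u_{n+1}$ is measurable, and
$$|u_{n+1}-u_n|\le k|y_{n+1}-y_n| .$$
By (3.14) with $t_0=0$, we have $[y_{n+1}-y_n]_0\le\frac12[y_n-y_{n-1}]_0$. So $(y_n,u_n)$ converges in $L^\infty$ to a pair $(\hat y,\hat u)\in\mathcal R_{\kappa'}$, and
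$$\|\hat y-y_1\|_T+\|\hat u-u_1\|_T\le C[y_2-y_1]_0.\tag{4.1}$$
In particular, $\mathcal R_{\kappa'}\ne\emptyset$.

Now let $\{\kappa',\kappa''\}=\{\kappa,\infty\}$ and start from $(y_0,u_0)\in\mathcal R_{\kappa''}$. The triples $y_0=\Phi_{\kappa''}(y_0,u_0)$ and $y_1=\Phi_{\kappa'}(y_0,u_0)$ have the same last two components and the same data (3.13). By (3.11) or (3.12),
$$[y_1-y_0]_{t_\kappa}+[u_1-u_0]_{t_\kappa}\le C\delta_\kappa .$$
Estimate (3.14) with $t_0=t_\kappa\le C\delta_\kappa$ then gives $[y_2-y_1]_0\le C\delta_\kappa$. With (4.1), this proves the first claim of Theorem 2.2(ii).

All states and controls are uniformly bounded. By (q), the costs of $(y_0,u_0)$ and $(\hat y,\hat u)$ therefore differ by at most $C(\delta_\kappa+t_\kappa)$. This proves (2.3).

Theorem 2.1 follows from Theorem 3.2 and the case $U=\{u(t,x)\}$. For $v$ and $w$, estimate (4.1) applies on all of $[0,T]$. ∎

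### Proof of Theorem 2.2(i)

Lyapunov's convexity theorem is the classical route to existence without convexity [16]. We apply it in the space variable, in the following form [2]. If $\Gamma_0$ is a measurable, integrably bounded multifunction on $\Omega$ with nonempty compact values in $\mathbb R^2$, then $\int_\Omega\Gamma_0\,dx$ is compact and convex, and equals $\int_\Omega\operatorname{co}\Gamma_0\,dx$.

For $y\in X$ put
$$\Gamma_0(t,x):=\big\{\big(F(y)r,\ q(t,x,y,r)\big);\ r\in U(t,x,y)\big\},\qquad\Gamma(t):=\int_\Omega\Gamma_0(t,x)\,dx,$$
where $y=y(t,x)$. We claim that every measurable selection $\gamma$ of $\Gamma$ has the form
$$\gamma(t)=\int_\Omega\big(F(y)u,\ q(t,x,y,u)\big)dx\tag{4.2}$$
for a jointly measurable selection $u$ of $U(t,x,y)$.

For a.e. fixed $t$, such a function $u\in H$ exists by Filippov's implicit function lemma. The pairs $(t,u)\in[0,T]\times\{u\in H;\ |u|\le M\}$ satisfying (4.2) and $\int_\Omega\operatorname{dist}(u,U(t,x,y))\,dx=0$ form a product-measurable set, because these conditions involve Carathéodory functions. The claim follows from the von Neumann–Aumann selection theorem [4, Theorem III.22].

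Let $(y_n,u_n)\in\mathcal R_\infty$ be a minimizing sequence. The $y_n$ are uniformly Lipschitz in $(t,x)$, so we may assume $y_n\to y\in X$ uniformly. Choose selections $\tilde u_n$ of $U(t,x,y)$ with $|\tilde u_n-u_n|\le k|y_n-y|$. Through (4.2) they define selections $\gamma_n$ of $\Gamma$, dominated by an integrable function. A subsequence converges weakly in $L^1$ to some $\gamma$. Since $\Gamma(t)$ is closed and convex, $\gamma$ is again a selection. Let $u$ represent it as in (4.2). Then
$$J(y,u)=\lim J(y,\tilde u_n)=\lim J(y_n,u_n)=\inf(P_\infty).$$

By (3.14), $\Phi_\infty(y,\tilde u_n)-y_n\to0$ uniformly. The primitives of $\langle F(y)\tilde u_n\rangle$ converge uniformly to that of $\langle F(y)u\rangle$. Hence $\Phi_\infty(y,\tilde u_n)\to\Phi_\infty(y,u)$ by Lemmas 3.1 and 3.2. Thus $y=\Phi_\infty(y,u)$, and $(y,u)$ is optimal.

For the second claim, recall that $q_U^{**}(t,x,y,u_*)$ is the least $p$ such that $(u_*,p)$ lies in the compact set $\operatorname{co}\{(r,q(t,x,y,r));\ r\in U(t,x,y)\}$. Therefore $(F(y)u_*,q_U^{**}(t,x,y,u_*))$ is a measurable selection of $\operatorname{co}\Gamma_0$. Its integral over $\Omega$ is a selection of $\Gamma$, and is represented by some $u$. The map $\Phi_\infty(y,\cdot)$ depends on the control only through $\langle F(y)u\rangle$. So $u$ has the state $y$ and the required cost. ∎

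### Proof of Theorem 2.3

Let $a_\kappa,b_\kappa,\varphi_\kappa$ be the data (3.13) of $y_\kappa$, and put $\beta_\kappa(\tau):=\min b_\kappa(\tau)$. We omit the index for $\kappa=\infty$ and write $\varepsilon=\varepsilon_\kappa$, $s=\langle\sigma_\infty\rangle$. Constants in this proof may depend on $u$ and $t$.

*Step 1: convergence of the data.* Let $\chi\in C_c^\infty(\Omega)$. The function $\chi v_\kappa$ solves the heat equation in $\mathbb R^N$ with the source
$$\chi h(y_\kappa)-2\nabla\chi\cdot\nabla v_\kappa-v_\kappa\Delta\chi .$$
By Theorem 3.2, this source is bounded in $L^\infty(0,T;C^{1/2})$. The heat semigroup of $\mathbb R^N$ maps $C^{1/2}$ into $C^{2,1/4}$ with norm $O(\tau^{-7/8})$ for $\tau\le T$. Hence $v_\kappa$ is bounded in $C^{2,1/4}$ with respect to $x$, locally uniformly in $(0,T]\times\Omega$. The same holds for $w_\kappa$.

Theorem 2.1, interpolation and (1.2) now show that $b_\kappa,\nabla b_\kappa,\nabla^2b_\kappa,\partial_tb_\kappa$ are continuous and converge locally uniformly there. Since $v_\kappa'$ is bounded, also $\langle\varphi_\kappa\rangle\to\langle\varphi\rangle$ locally uniformly in $(0,T]$.

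Fix a time $t\in(0,T)$ as in the theorem, with minimum point $x_0$. Discarding a null set, we assume that $t$ is a Lebesgue point of $\langle\varphi\rangle$, that $s$ and $\beta$ are differentiable at $t$, and that (1.6) holds at $t$. Write $\rho=\rho(t)$.

For $\tau$ near $t$ and large $\kappa$ we have $\max a_\kappa(\tau)<\beta_\kappa(\tau)$. Moreover, $b_\kappa(\tau)$ has a unique minimum point $x_\kappa(\tau)$, which tends to $x_0$ as $\tau\to t$, $\kappa\to\infty$, and
$$b_\kappa(\tau,x)\ge\beta_\kappa(\tau)+c|x-x_\kappa(\tau)|^2\quad\text{on }\overline\Omega.\tag{4.3}$$
Wherever $\beta_\kappa'(\tau)$ exists, it equals $\partial_tb_\kappa(\tau,x_\kappa(\tau))$. Near $t$ we have $s\le\beta$, with equality at $t$ because $\rho>0$. So $s'(t)=\beta'(t)=\partial_tb(t,x_0)$. Consequently, $\rho_\kappa:=\langle\varphi_\kappa\rangle-\beta_\kappa'$ satisfies
$$\frac1\varepsilon\int_{t-K\varepsilon}^t|\rho_\kappa-\rho|\,d\tau\to0\quad\text{for each fixed }K>0.\tag{4.4}$$

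*Step 2: the stationary problem.* Fix $\vartheta>0$, put $\theta=\vartheta/\kappa$, and let $\tau=\tau_\kappa\to t$. We claim that, for the band $(a_\kappa(\tau),b_\kappa(\tau))$,
$$(m_\theta-\beta_\kappa)/\varepsilon\to\Lambda(\vartheta).\tag{4.5}$$
We suppress $\tau$. Let $z=Z(m_\theta)$, and let $\xi$ be as in (3.1). By (3.5) and (3.8), $\beta_\kappa\le z\le\beta_\kappa+C\varepsilon$. In particular, $z(x_\kappa)=\beta_\kappa$ and $z>a_\kappa$. By (3.1), (3.3) and (4.3),
$$0\le\xi\le C,\qquad\int_\Omega\xi\,dx=|\Omega|\theta,\qquad\operatorname{supp}\xi\subset B(x_\kappa,C\varepsilon^{1/2}).$$
On compact subsets of $\Omega$, the Neumann Green function differs from $\mathcal N(x-x')$ by a bounded function. Hence, near $x_0$,
$$\langle z\rangle-z=\mathcal N*\xi+O(\kappa^{-1}),\qquad m_\theta-\beta_\kappa=(\mathcal N*\xi)(x_\kappa)+O(\kappa^{-1}).\tag{4.6}$$
Note that $\kappa^{-1}=o(\varepsilon)$.

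Let $N=2$, so that $\mathcal N(x)=-(2\pi)^{-1}\log|x|$. On the support of $\xi$,
$$\mathcal N(x-x_\kappa)\ge(4\pi)^{-1}\log(1/\varepsilon)-C.$$
On the other hand, $(\mathcal N-(4\pi)^{-1}\log\kappa)^+$ has integral $O(\kappa^{-1})$. Since $\xi\le C$ and $\log(1/\varepsilon)\sim\log\kappa$, we get $(\mathcal N*\xi)(x_\kappa)\sim|\Omega|\theta(4\pi)^{-1}\log\kappa$. This is (4.5).

Let $N\ge3$. The functions $\xi(x_\kappa+\varepsilon^{1/2}x)$ are uniformly bounded, are supported in a fixed ball, and have mass $|\Omega|\vartheta$. Let $\hat\xi$ be a weak-star limit along a subsequence. The Newtonian potentials then converge locally uniformly. By (4.6) and Step 1,
$$\varepsilon^{-1}(b_\kappa-z)(x_\kappa+\varepsilon^{1/2}x)\to\tfrac12Ax\cdot x+(\mathcal N*\hat\xi)(x)-(\mathcal N*\hat\xi)(0)$$
locally uniformly. The limit is nonnegative. It vanishes a.e. on $\{\hat\xi>0\}$, because $(b_\kappa-z)\xi=0$.

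These conditions determine $\hat\xi$: the difference of two such densities of equal mass has nonpositive Newtonian energy, and so vanishes. By scaling, $\hat\xi(x)=\xi_A(x/l)$ with $l^N=|\Omega|\vartheta$. Thus $(\mathcal N*\hat\xi)(0)=l^2\mathfrak c(A)$, and (4.6) gives (4.5).

*Step 3: the scalar equation.* Let $m$ solve (3.9) with the data of $y_\kappa$, and put $d:=(m-\beta_\kappa)/\varepsilon$. Then
$$\varepsilon d'=\rho_\kappa-\kappa\eta(\tau,m).$$
By (3.10) and Theorem 2.1, $|m-s|+|\beta_\kappa-\beta|\le C\varepsilon$. Also $(s-\beta)(t-K\varepsilon)=o(\varepsilon)$. So there is $C_2$, independent of $K$, such that $|d(t-K\varepsilon)|\le C_2$ for all sufficiently large $\kappa$.

Take $\rho<\vartheta<\vartheta'$ and $K$ with $K(\vartheta-\rho)>C_2$. The convergence (4.5) is uniform on $[t-K\varepsilon,t]$. For large $\kappa$, the inequality $d>\Lambda(\vartheta')$ on this interval therefore implies $\kappa\eta\ge\vartheta$, and hence
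$$\varepsilon d'\le|\rho_\kappa-\rho|-(\vartheta-\rho).$$
By (4.4) and the choice of $K$, the function $d$ cannot stay above $\Lambda(\vartheta')$ on the whole interval. Once it is at or below this level, it can exceed it only by $o(1)$. Thus $\limsup d(t)\le\Lambda(\vartheta')$.

The same argument with $0<\vartheta'<\vartheta<\rho$ and $K(\rho-\vartheta)>C_2+\Lambda(\vartheta')$ gives $\liminf d(t)\ge\Lambda(\vartheta')$. Hence $d(t)\to\Lambda(\rho)>0$.

In particular, $m(t)>\beta_\kappa(t)$ for large $\kappa$, so $\min Z(t,m(t))=\beta_\kappa(t)$. By (3.10),
$$\min\sigma_\kappa(t)=\beta_\kappa(t)+O(\kappa^{-1}),\qquad\langle\sigma_\kappa(t)\rangle=m(t)+O(\kappa^{-1}).$$
Both assertions follow. ∎

### Proof of Theorem 2.4

Take $\lambda=h=g=f_*=0$, $F=1$, $w_0=0$, and $f^*$ satisfying (H2) with $f^*(v,w)=v$ for $v\in[\frac12,\frac34]$. Let $v_0:\overline\Omega\to[\frac12,\frac34]$ be smooth and constant near $\partial\Omega$. Assume that it takes the value $\frac12$ only at one point $x_0\in\Omega$, where its Hessian is positive definite. Then $b(t)=P_tv_0$ for every $\kappa$ and every control.

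Put $M:=\|\Delta v_0\|+1$, so that $|b'|\le M-1$. Choose $T<1/(4M)$ so small that the minimum $\beta(t)$ of $b(t)$ is always attained at a unique, interior, nondegenerate point.

*Prepared data, $N\ge2$.* Let $\sigma_0=\frac12$, $U=\{0,M\}$ and $q=-\sigma$. By the monotonicity in Lemma 3.1, $u\equiv M$ is optimal for every $\kappa\le\infty$. Its limit state is $\sigma_\infty=\beta$, with $\rho=M-\beta'\ge1$. By Theorem 2.1, the quotient $(\langle\sigma_\kappa\rangle-\beta)/\varepsilon_\kappa$ is bounded. By Theorem 2.3, it has a positive limit for a.e. $t$. Dominated convergence gives
$$\min(P_\infty)-\inf(P_\kappa)\ge c\,\varepsilon_\kappa .$$
For $N\ge3$ this also proves the assertion on $\tilde\varepsilon_\kappa=\varepsilon_\kappa$.

*Prepared data, $N=1$.* Let $\sigma_0=\frac14$, $U=\{0,1\}$ and $q=-\sigma e_1(x)$, with $e_1$ as in the proof of Lemma 3.3. The thresholds are never reached. Every limit state is constant in $x$ and has zero cost. For $u=\chi_{\{e_1>0\}}$,
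$$(\sigma_\kappa(t),e_1)_H=\frac{1-e^{-\kappa\mu_1t}}{\kappa\mu_1}\int_\Omega e_1^+dx .$$
Hence $\inf(P_\kappa)\le-c/\kappa$.

*Unprepared data, $N\le2$.* Let $\sigma_0=v_0$, $U=\{-M,0\}$ and $q=\sigma$. Now $u\equiv-M$ is optimal for every $\kappa\le\infty$. The initial equilibria are the constants in $[0,\frac12]$, and $S\ge\frac12$ by comparison. So $\bar\sigma_0=\frac12$. The limit state is $s(t)=\frac12-Mt>0$, since
$$b(t,x)\ge s(t)+t+c_2|x-x_0|^2\tag{4.7}$$
for some $c_2>0$. We show that the initial layer leaves a lasting delay of order $\tilde\varepsilon_\kappa$.

Fix $r_0$ with $\overline B(x_0,2r_0)\subset\Omega$. Let $\Theta$ be a smooth nondecreasing function on $(0,\infty)$, equal to a constant $\Theta_\infty$ for $r\ge2r_0$. For $r\le r_0$ let $\Theta(r)=r$ if $N=1$, and $\Theta(r)=\log r$ if $N=2$. For large $\kappa$ put $r_\kappa:=\kappa^{-1/8}$ and
$$\psi(x):=\frac{\big(\Theta(|x-x_0|)-\Theta(r_\kappa)\big)^+}{\Theta_\infty-\Theta(r_\kappa)}\in[0,1].$$
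The denominator is of order $\kappa\varepsilon_\kappa$. The function $\psi$ is subharmonic in $B(x_0,r_0)$. Outside $B(x_0,r_0/2)$ it is smooth, with $\psi\ge c$ and $|\Delta\psi|\le C/(\kappa\varepsilon_\kappa)$. Hence $-\kappa\Delta\psi\le C_3\psi/\varepsilon_\kappa$ weakly, for some $C_3>0$.

By (4.7), the last assertion of Lemma 3.1 applies and gives
$$\sigma_\kappa(t)\ge s(t)+c_2r_\kappa^2e^{-C_3t/\varepsilon_\kappa}\psi\ge s(t).$$
Let $t_1:=\varepsilon_\kappa\log\kappa/(4C_3)=\tilde\varepsilon_\kappa/(4C_3)$. Outside $B(x_0,2r_\kappa)$ we have $\psi\ge c\kappa^{-1/8}$, and therefore
$$\sigma_\kappa(t_1)-s(t_1)\ge c\kappa^{-5/8}\ge t_1$$
there, for large $\kappa$. Thus $\chi:=\min\{1,(\sigma_\kappa(t_1)-s(t_1))/t_1\}$ satisfies $0\le\chi\le1$ and $\langle\chi\rangle\ge\frac12$.

For $t\ge t_1$, the function $Y=s(t)+t_1P_{\kappa(t-t_1)}\chi$ solves $Y'-\kappa\Delta Y=-M$, and $Y\le b$ by (4.7). Lemma 3.1 gives $\sigma_\kappa\ge Y$, so that
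$$\langle\sigma_\kappa(t)\rangle\ge s(t)+t_1/2\qquad\text{for }t_1\le t\le T.$$
Hence $\inf(P_\kappa)-\min(P_\infty)\ge c\,\tilde\varepsilon_\kappa$.

In each example the control we used is independent of $\kappa$, and the state error at a fixed positive time is bounded below by a multiple of the stated rate. So the rates in Theorem 2.1 are sharp as well. ∎
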